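# Alignment Subspaces that Meet Every Dense Set, with Applications to IBM Model 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Udupa and Maji showed that *Viterbi Alignment* can be solved optimally in polynomial time over certain exponentially large subspaces. We strengthen their theorem for IBM Model 3 with constant maximum fertility, large source length $m$ and target length at most $m^2$. For every constant $C$, we enlarge any of their subspaces by a randomized construction that sees neither the sentences nor the model. The new subspace can still be searched optimally in polynomial time. With high probability it meets any given set holding an $m^{-C\log m}$ fraction of the solution space, and on all inputs at once its optimum is beaten by less than this fraction. Under the randomized Exponential Time Hypothesis, the order of the exponent is optimal when the maximum fertility is at least 3, and no superpolynomial guarantee of this kind is possible for *Decoding* when the vocabulary is part of the input.

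## 1 Introduction

The IBM models of Statistical Machine Translation relate a source sentence $\mathbf f$ of length $m$ to a target sentence $\mathbf e$ of length $l$ through a hidden alignment $\mathbf a$ [Brown *et al.*, 1993]. They give rise to two search problems:

$$\mathbf a^*=\operatorname*{argmax}_{\mathbf a}\ Pr(\mathbf f,\mathbf a|\mathbf e)\qquad(\textbf{Viterbi Alignment})$$

$$(\mathbf e^*,\mathbf a^*)=\operatorname*{argmax}_{\mathbf e,\mathbf a}\ Pr(\mathbf f,\mathbf a|\mathbf e)\,Pr(\mathbf e)\qquad(\textbf{Decoding})$$

For Model 3 both are **NP**-hard [Knight, 1999], [Udupa and Maji, 2006]. Integer programming finds optimal alignments, but without a polynomial time bound [Schoenemann, 2010].

[Udupa and Maji, 2005] attached an exponentially large subspace to each ordering of the source positions, called a *generator*, and searched it optimally in polynomial time. Large neighbourhoods of this kind are also studied in [Deineko and Woeginger, 2000] and [Eisner and Tromble, 2006]. The output is guaranteed to be as good as every member of the subspace. For $l=m$, that is $2^{O(m)}$ alignments out of $m^{(1-o(1))m}$.

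To compare the output with the whole solution space, we use its *rank*, the fraction of solutions that beat it. This is the measure of domination analysis [Glover and Punnen, 1997]. The closest results concern other problems. [Gutin *et al.*, 2008] give heuristics for multidimensional assignment that dominate factorially many solutions. [Kühn *et al.*, 2016] obtain polynomially small rank, deterministically, for the travelling salesman problem with weights 0 and 1. For alignments, the best of $N$ uniform samples has rank about $1/N$, so sampling achieves polynomially small rank in polynomial time.

We show that optimal search over a subspace can do much better. For Model 3 with constant maximum fertility, $l\le m^2$ and $K\le m^{1/250}$, we build a random subspace that contains the subspace of a given generator and is searched in time $2^{O(K)}m^{O(1)}$. With high probability its optimum has rank below $m^{-K}$ on every input (Theorem 2). With $K=C\log m$, polynomial time achieves what sampling achieves with $m^{C\log m}$ alignments. The gain lies in this guarantee. The polynomial has a large degree, and we claim no practical speedup.

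Section 2 introduces *frames*, which encode alignments as pairs of permutations. Section 3 gives the construction and analyses it. Its recursion is the divide-and-color scheme of [Chen *et al.*, 2009], which was designed to capture a fixed small set of elements. Our contribution is to show that it captures a member of an arbitrary dense set. Section 4 proves the main theorem and a matching conditional lower bound. Section 5 treats *Decoding*. Section 6 shows that polynomially many generators, fixed in advance, can guarantee only polynomially small rank.

## 2 Preliminaries

Fix a constant maximum fertility $\varphi\ge1$ and put $k=\varphi+1$. Throughout, $m$ is sufficiently large and $m/(2\varphi)\le l\le m^2$. For smaller $l$ the solution space is empty. Implied constants may depend on $\varphi$.

**Definition 1 (Alignment)** *An alignment is a map $\mathbf a:\{1,\dots,m\}\to\{0,\dots,l\}$. The fertility $\phi_i$ counts the positions $j$ with $a_j=i$. The solution space $\Omega$ consists of the alignments with $\phi_0\le m/2$ and $\phi_1,\dots,\phi_l\le\varphi$.*

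An *input* is a sentence pair together with Model 3 tables. The *score* of $\mathbf a\in\Omega$ is

$$\binom{m-\phi_0}{\phi_0}\mathtt p_0^{m-2\phi_0}\mathtt p_1^{\phi_0}\prod_{i=1}^l\phi_i!\,\mathtt n(\phi_i|e_i)\prod_{j=1}^m\mathtt t(f_j|e_{a_j})\prod_{j:a_j\ne0}\mathtt d(j|a_j,l,m).\tag{1}$$

The *density* of $U\subseteq X$ is $|U|/|X|$. The *rank* of $\mathbf a$ in $X\subseteq\Omega$ is the density of the members of $X$ with a strictly larger score. If $X$ is not named, it is $\Omega$.

**Definition 2 (Generator)** *A generator $\mathbf g$ is an ordering of the source positions. Its subspace $\mathcal A^{\mathbf g}$ consists of the alignments in $\Omega$ whose nonzero values are non-decreasing along $\mathbf g$.*

This is the part of $\Omega$ generated by $\mathbf g$ in [Udupa and Maji, 2005], with no limit on the infertility width. Their dynamic program finds its optimum in polynomial time. The state records the number of source positions read, the current target position, its fertility and the number of null words.

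**Profiles:** The *profile* of an alignment is $\lambda=(\phi_0;N_0,\dots,N_\varphi)$, where $N_r$ counts the positions $i\ge1$ of fertility $r$. There are at most $(m+1)^k$ profiles. They partition $\Omega$ into classes $\Omega_\lambda$.

**Definition 3 (Frame)** *A frame $F$ has a set of items and a set of at most $m^3$ slots. Each item and each slot is of source kind or of target kind, and each kind has as many items as slots. The slots are partitioned into cells of size at most $k$. A filling is a kind-preserving bijection $x$ from slots to items.*

Let $X(F)$ be the set of fillings and $\pi$ the uniform distribution on it. Write $x_S$ for the restriction of $x$ to a set $S$ of slots, and $\overline S$ for the other slots. The *width* $\nu(F)$ is the number of slots of the rarer kind.

**Representation of Alignments:** The frame $F_\lambda$ has the $m$ source positions and the $l$ non-null target positions as items. For each $r$ it has $N_r$ cells with one target slot and $r$ source slots. It also has $\phi_0$ cells consisting of one source slot. A filling aligns each source position to the target position in its cell, or to 0 if there is none.

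Every alignment in $\Omega_\lambda$ comes from exactly $\phi_0!\prod_rN_r!\,(r!)^{N_r}$ fillings, so this encoding preserves densities. By (1), the score is a factor depending only on $\lambda$ times a product of nonnegative *cell weights*, each determined by the content of one cell.

**Split Operation:** A *split* $\omega=(\Pi,\sigma)$ is a colouring $\Pi$ of the cells and a colouring $\sigma$ of the items by 0 and 1, such that each colour class is a frame. Call these frames $F_0$ and $F_1$. We regard $X(F_0)\times X(F_1)$ as a subset of $X(F)$.

Given $\Pi$ and a filling $x$, let $\sigma_\Pi(x)$ give each item the colour of its cell. A *random split* is $(\Pi,\sigma_\Pi(x))$ with $\Pi$ and $x$ uniform and independent.

**Definition 4 (Hitting)** *A random subset of $X$ is $\delta$-hitting if it meets each fixed set of density at least $\delta$ with probability at least $1/2$.*

**Hardness Assumption:** The randomized Exponential Time Hypothesis (rETH) states that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{\delta n})$. It implies the same statement for Independent Set, and hence Vertex Cover, on $n$-vertex graphs of maximum degree 3 [Impagliazzo *et al.*, 2001], [Johnson and Szegedy, 1999]. Only Theorems 3 and 4 use it.

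## 3 Framework

We proceed as follows.

1. For each profile, build hitting sets of fillings from short lists, using unions and Cartesian products.
2. Keep the expressions that define these sets, without expanding them.
3. Given an input, evaluate the expressions, taking maxima at unions and multiplying at products.

### 3.1 Algorithms

Put $K_0=9000k$ and $c=500k$. All random choices are independent.

**Algorithm 1** `Build(F, K)`

```
1: B ← a list of m^K0 uniform fillings of F.
2: if K > K0 then
3:     repeat ⌈exp(cK)⌉ times
4:         Draw a random split of F into F0 and F1.
5:         B ← B ∪ (Build(F0, 0.99K) × Build(F1, 0.99K)).
6: Output the expression B.
```

**Algorithm 2** `Search(B)`

```
1: Take the fillings in the list of B as candidates.
2: for each product B0 × B1 at the top level of B do
3:     Add the candidate (Search(B0), Search(B1)).
4: Output a candidate with the largest product of cell weights.
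```

The two sides of a product have disjoint cells, and cell weights are nonnegative. By induction, `Search` returns an optimal member of the set described by its argument.

### 3.2 Theory of Splits

Consider a set of density $m^{-K}$. We show that, with probability $2^{-O(K)}$, a random split reduces the task of meeting it to two tasks with parameter $0.99K$.

Let $\mu$ be a distribution on $X(F)$. For a function $Y$ of the filling, let $D(Y)$ be the Kullback–Leibler divergence of its law under $\mu$ from its law under $\pi$. Put $D(Y'|Y)=D(Y,Y')-D(Y)$. By the chain rule, this is the $\mu$-average of the divergence between the conditional laws of $Y'$. We also use convexity of divergence and the fact that applying a function cannot increase it. Write $\psi(z)=z\ln z-z+1$.

The first lemma is a form of the inequalities of [Carlen *et al.*, 2006] and [Barthe *et al.*, 2011]. We include their semigroup argument, adapted to frames.

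**Lemma 1** *If a random set $S$ contains each slot with probability at most $p$, then $\mathbb E_S\,D(x_S)\le2p\,D(x)$.*

**Proof:** By continuity we may assume that $w=\mu/\pi$ is positive. For a kind-preserving permutation $h$ of the slots, let $w^h(x)=w(x\circ h)$. Let $\tau$ range over the kind-preserving transpositions, and put

$$\mathcal E_\tau(w)=\tfrac12\,\mathbb E_\pi\big[(w^\tau-w)\ln(w^\tau/w)\big].$$

Let $P_t$ be the semigroup generated by $w\mapsto\sum_\tau(w^\tau-w)$. Since $P_tw\to1$, differentiating $\mathbb E_\pi[P_tw\ln P_tw]$ gives

$$\mathbb E_\pi[w\ln w]=\int_0^\infty\sum_\tau\mathcal E_\tau(P_tw)\,dt.\tag{2}$$

Let $H$ be the group of those $h$ that fix $S$ pointwise, and let $w_S$ be the average of $w^h$ over $H$. Then $D(x_S)=\mathbb E_\pi[w_S\ln w_S]$. The transpositions are closed under conjugation, so $P_t(w_S)=(P_tw)_S$.

For $\tau\in H$ we have $\mathcal E_\tau(w_S)=0$. The functional $\sum_{\tau\notin H}\mathcal E_\tau$ is convex, and it is invariant under $w\mapsto w^h$ for $h\in H$. Hence

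$$\sum_\tau\mathcal E_\tau(w_S)\le\sum_{\tau\notin H}\mathcal E_\tau(w).$$

The same holds with $P_tw$ in place of $w$. Each $\tau$ lies outside $H$ with probability at most $2p$. Average over $S$ and apply (2). ■

**Lemma 2** *Let $u$ be uniform on a set of $r\ge8$ slots, and let $v$ be any distribution on that set. Colour the cells independently, using colour 1 with probability $\alpha\in[1/2,2/3]$. Let $u^\Pi$ and $v^\Pi$ be the induced laws of the colour of a slot. Then*

$$\mathbb E_\Pi\,\mathrm{KL}(v^\Pi\|u^\Pi)\le\frac{40k}{\ln r}\,\mathrm{KL}(v\|u).$$

**Proof:** The variable $u^\Pi(1)$ has mean $\alpha$ and variance at most $k/(4r)$. It therefore leaves $[1/4,3/4]$ with probability at most $36k/r$. In that case we bound the divergence by $\mathrm{KL}(v\|u)$. Otherwise we bound it by the $\chi^2$ divergence, which is at most $\frac{16}3\xi^2$ for $\xi=v^\Pi(1)-u^\Pi(1)$.

Put $\rho_s=rv(s)\in[0,r]$. The variable $\xi$ has mean zero. Summing variances over the cells $G$ and using Cauchy–Schwarz,

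$$\mathbb E\,\xi^2\le\frac14\sum_G\big(v(G)-u(G)\big)^2\le\frac k{4r^2}\sum_s(\rho_s-1)^2.$$

The ratio $\psi(z)/(z-1)^2=\int_0^1\frac{1-t}{1+t(z-1)}\,dt$ decreases in $z$, and $\psi(r)\ge\frac12r\ln r$. Thus $(\rho_s-1)^2\le\frac{2r}{\ln r}\psi(\rho_s)$. Since $\sum_s\psi(\rho_s)=r\,\mathrm{KL}(v\|u)$, we obtain $\mathbb E\,\xi^2\le\frac k{2\ln r}\mathrm{KL}(v\|u)$. Add the two contributions. ■

The next lemma says that a split retains only an $O(1/\ln m)$ fraction of the divergence of a filling.

**Lemma 3** *If $\nu(F)\ge\sqrt m$ and $\Pi$ is uniform, then $\mathbb E_\Pi\,D(\sigma_\Pi)\le201k\,D(x)/\ln m$.*

**Proof:** We reveal the items one at a time and apply Lemma 2. That lemma is weak for the last items, which have few free slots. To control them, we leave the arrangement of a small part of the filling unrevealed.

Put $L=D(x)$ and $q=m^{-1/8}$. Let $Z$ be the union of cells selected independently with probability $q$, and give these cells colour 0. Give every other cell colour 1 with probability $1/(2-2q)$. The resulting $\Pi$ is uniform.

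Call $Z$ *small* if it has at most half the slots of each kind. By Markov's inequality this fails with probability at most $4q$, and in that case we use $D(\sigma_\Pi)\le L$. Let $Y$ be the set of items placed in $Z$. Lemma 1 gives $\mathbb E\,D(Y)\le2qL$.

Fix $Z$ and a value $y$ of $Y$ with positive $\mu$-probability. Write $D_y$ for divergence after conditioning both $\mu$ and $\pi$ on $Y=y$. Let $s_j$ be the slot holding item $j$. For a set $J$ of items outside $y$, put

$$\Delta(J)=D_y\big((s_j)_{j\in J}\ \big|\ (s_j)_{j\notin y\cup J}\big)\ge0.$$

Let $J$ contain each item outside $y$ independently with probability $q^2$. If $Z$ is small, then with probability at least $1/2$ the set $J$ has at least $m^{1/5}$ items of each kind. So some set $J^*$ with this property has $\Delta(J^*)\le2\,\mathbb E_J\Delta(J)$. List the items outside $y$ with $J^*$ last. This order does not depend on the colours outside $Z$.

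Under $\pi$, given $y$ and the earlier slots $s_{<j}$, the slot $s_j$ is uniform on the free slots of its kind outside $Z$. The law of its colour $\sigma_j$ therefore depends on $s_{<j}$ only through $\sigma_{<j}$. By convexity,

$$D_y(\sigma_j|\sigma_{<j})\le D_y(\sigma_j|s_{<j})\le D_y(s_j|s_{<j}).$$

For $j\notin J^*$ at least $m^{1/5}$ such slots are free. On average over the colours, Lemma 2 then improves the last bound by the factor $200k/\ln m$. Summing over $j$ gives, for small $Z$,

$$\mathbb E_\Pi\,D_y(\sigma_\Pi)\le\frac{200k}{\ln m}D_y(x)+2\,\mathbb E_J\Delta(J).$$

Now $D(\sigma_\Pi)\le D(Y)+\mathbb E_yD_y(\sigma_\Pi)$ and $\mathbb E_yD_y(x)\le L$. Hence

$$\mathbb E\,D(\sigma_\Pi)\le\Big(6q+\frac{200k}{\ln m}\Big)L+2\,\mathbb E_{Z,y,J}\,\Delta(J).\tag{3}$$

It remains to bound the last term. Draw $x$ from $\mu$ and let $S$ be the set of slots holding $J$. Given $x$ and $Z$, the set $S$ contains each slot outside $Z$ independently with probability $q^2$. Thus $(Z,S)$ is independent of $x$.

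At the filling $x$, fixing $Y$ and the slots of the items outside $Y\cup J$ defines the same event as fixing $Y$ and $x_{\overline{Z\cup S}}$. Fixing the slots of $J$ as well amounts to fixing $x_{\overline Z}$. Let $Z'$ be the union of the cells that meet $S$, and put $W=Z\cup Z'$. Writing each divergence as an expected log-likelihood ratio, we get

$$\begin{aligned}\mathbb E\,\Delta(J)&=\mathbb E_{Z,S}\big[D(x_{\overline Z})-D(Y,x_{\overline{Z\cup S}})\big]\\&\le\mathbb E\big[D(x_{\overline Z})-D(x_{\overline W})\big]=\mathbb E\,D(x_{Z'}|x_{\overline W}).\end{aligned}$$

Given $W$, each of its cells lies in $Z'$ with probability at most $kq^2/q=kq$. Given $x_{\overline W}$, the rest of $x$ is a filling of a frame with slot set $W$. Lemma 1, applied to that frame, gives $\mathbb E\,\Delta(J)\le2kqL$. Substitute this in (3) and use $q=o(1/\ln m)$. ■

We next show that one side of a split rarely accounts for all the sparsity of a set. Here $\pi(U|x_A)$ is the density of $U$ among the fillings that agree with $x$ on $A$.

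**Lemma 4** *Let $F$ have $N$ cells and width at least $\sqrt m$, and let $U\subseteq X(F)$ have density $e^{-L}$. Draw $x$ uniformly from $U$. Independently, let $A$ be the union of a uniform set of $t\le2N/3$ cells. Then*

$$Pr\big[\pi(U|x_A)>e^{-L/60}\big]\le\exp\Big(-\frac L{900k\ln m}\Big).$$

**Proof:** Put $M=m^{3k}$ and $\theta_*=1/(5\ln M)$. For $0<\theta\le\theta_*$ and $0\le z\le M$,

$$z^{1+\theta}\le1+(1+\theta)(z-1)+\tfrac32\theta\,\psi(z).\tag{4}$$

Indeed, the two sides agree to first order at $z=1$, and their second derivatives are ordered because $(1+\theta)M^\theta\le3/2$.

Reveal the cells and their contents in a uniform order. Let $e^{-R_i}$ be the density of $U$ among the fillings consistent with the first $i$ cells, so $R_0=L$. Given this history, the law of the rest of $x$ has divergence $R_i$ from uniform.

Let $\rho$ be the likelihood ratio of the content of the next cell $G$. Under $\pi$ this content is uniform on at most $M$ values, so $\rho\le M$. By Bayes' rule, $e^{-R_{i+1}}=\rho\,e^{-R_i}$. Conditionally on the history and on $G$, inequality (4) gives

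$$\mathbb E\,\rho^\theta=\mathbb E_\pi\,\rho^{1+\theta}\le1+\tfrac32\theta D(x_G).$$

By Lemma 1, the average of $D(x_G)$ over $G$ is at most $2R_i/(N-i)$. Therefore

$$\mathbb E\big[e^{-\theta R_{i+1}}\,\big|\,\text{history}\big]\le\exp\Big(-\theta\Big(1-\frac3{N-i}\Big)R_i\Big).$$

Iterate backwards from $i=t-1$, starting with $\theta=\theta_*$. As $N\ge\sqrt m/k$ is large,

$$\prod_{i<t}\Big(1-\frac3{N-i}\Big)=\binom{N-t}3\Big/\binom N3\ge\frac1{30}.$$

Thus $\mathbb E\,e^{-\theta_*R_t}\le e^{-\theta_*L/30}$. Markov's inequality gives $Pr[R_t<L/60]\le e^{-\theta_*L/60}$, as required. ■

The next proof begins with the second moment argument of the mutual covering lemma [El Gamal and van der Meulen, 1981].

**Lemma 5** *Let $V\subseteq X_0\times X_1$ have density $d$, and let each of its rows and columns have density at most $b$. Let $s$ be a positive integer with $s^2d\ge1+2sb$. If $\mathcal B_0\subseteq X_0$ and $\mathcal B_1\subseteq X_1$ are independent and $\frac1{16s}$-hitting, then $\mathcal B_0\times\mathcal B_1$ meets $V$ with probability at least $1/32$.*

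**Proof:** Let $T_0$ and $T_1$ be independent lists of $s$ uniform samples from $X_0$ and $X_1$. Let $\zeta$ count the pairs of entries that lie in $V$. Then $\mathbb E\zeta=s^2d$ and

$$\mathbb E\zeta^2\le(\mathbb E\zeta)^2+(1+2sb)\,\mathbb E\zeta\le2(\mathbb E\zeta)^2.$$

So $T_0\times T_1$ meets $V$ with probability at least $1/2$.

We replace the lists one at a time. For a subset $T$ of either side, let $\Gamma(T)$ be the density of the points on the other side that $V$ pairs with some point of $T$. Given $T_0$, the probability that $T_0\times T_1$ meets $V$ is at most $s\Gamma(T_0)$. Hence $\Gamma(T_0)\ge1/(4s)$ with probability at least $1/4$. It follows that $T_0\times\mathcal B_1$ meets $V$ with probability at least $1/8$.

In the same way, $\Gamma(\mathcal B_1)\ge1/(16s)$ with probability at least $1/16$. The hitting property of $\mathcal B_0$ finishes the proof. ■

**Theorem 1** *If $K\ge1$ and $\nu(F)\ge\sqrt m\,K^{110}$, then* `Build`$(F,K)$ *is $m^{-K}$-hitting.*

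**Proof:** We use induction on the depth of the recursion. Let $U$ have density $e^{-L}\ge m^{-K}$. If $L\le K_0\ln m$, the list in line 1 meets $U$ with probability at least $1-1/e$. This covers the base case, so assume $K_0\ln m<L\le K\ln m$.

Call $\Pi$ *even* if each colour receives at least a third of the cells and a third of the slots of each kind. For a split $\omega$ with even $\Pi$, let $A_0,A_1$ be the slot sets of $F_0,F_1$, and put

$$V_\omega=\big\{x\in U\cap(X(F_0)\times X(F_1)):\ \pi(U|x_{A_i})\le e^{-L/60}\text{ for }i=0,1\big\}.$$

For other splits let $V_\omega$ be empty. Let $d_\omega$ be the density of $V_\omega$ in $X(F_0)\times X(F_1)$. Call $\omega$ *good* if $d_\omega\ge e^{-L}/4$.

Let $Q$ be the law of a random split. Let $P$ describe the same experiment with $x$ drawn uniformly from $U$. By Chebyshev's inequality, $\Pi$ is even with probability $1-o(1)$. Apply Lemma 4 to each colour, conditioning on its number of cells. This gives

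$$P(x\in V_\omega)\ge1-o(1)-2e^{-10}\ge3/4.$$

For a given $\omega$, the $P$-probability of drawing $\omega$ with $x\in V_\omega$ is $Q(\omega)d_\omega e^L$. The splits that are not good thus contribute at most $1/4$, and $P(\text{good})\ge1/2$.

The divergence between the two laws of $\omega$ is $\mathbb E_\Pi D(\sigma_\Pi)$, with $\mu$ uniform on $U$. By Lemma 3 it is at most $201kK$. Passing to the indicator of being good, it is at least $P(\text{good})\ln(1/Q(\text{good}))-\ln2$. Hence

$$Q(\text{good})\ge\tfrac14e^{-402kK}.$$

Fix a good split. Since $0.99^{110}<1/3$, both $F_0$ and $F_1$ have width at least $\sqrt m\,(0.99K)^{110}$. By induction, the two recursive calls are $m^{-0.99K}$-hitting.

The rows and columns of $V_\omega$ have density at most $b=e^{-L/60}$. Take $s=\lceil12e^{59L/60}\rceil$. Then

$$s^2d_\omega\ge3sb\ge1+2sb,\qquad16s\le208\,m^{59K/60}\le m^{0.99K}.$$

By Lemma 5, the product in line 5 meets $U$ with probability at least $1/32$.

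Each repetition therefore succeeds with probability at least $e^{-402kK}/128\ge e^{-cK}$. Some repetition succeeds with probability at least $1-1/e$. ■

## 4 Viterbi Alignment

We can now state the main result.

**Theorem 2** *Consider IBM Model 3 with constant maximum fertility $\varphi$. Let $m$ be large, $m/(2\varphi)\le l\le m^2$ and $1\le K\le m^{1/250}$. Given only $m,l,K$ and a generator $\mathbf g$, a randomized algorithm builds in time $2^{O(K)}m^{O(1)}$ a description of a subspace $\mathcal B$, with $\mathcal A^{\mathbf g}\subseteq\mathcal B\subseteq\Omega$, that has the following properties.*

1. *On every input, a deterministic algorithm finds an optimal member of $\mathcal B$ in time $2^{O(K)}m^{O(1)}$.*
2. *Each fixed set of density at least $m^{-K}$, in $\Omega$ or in some $\Omega_\lambda$, meets $\mathcal B$ with probability at least $1-2^{-m}$.*
3. *With probability at least $1-2^{-m}$, on all inputs simultaneously, the optimum of $\mathcal B$ has rank less than $m^{-K}$ in $\Omega$ and in every $\Omega_\lambda$.*

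*For $K=C\log m$ with $C$ constant, both running times are polynomial.*

**Proof:** For each profile $\lambda$, run `Build`$(F_\lambda,K)$ independently $m^6$ times. Let $\mathcal B$ consist of $\mathcal A^{\mathbf g}$ and all alignments encoded by these sets. To search $\mathcal B$, run `Search` on each expression and the dynamic program on $\mathcal A^{\mathbf g}$, and keep the best result. The running times are bounded in Section 4.1.

We have $\nu(F_\lambda)\ge m/(2\varphi)\ge m^{0.94}\ge\sqrt m\,K^{110}$. By Theorem 1, a fixed set of density at least $m^{-K}$ in $\Omega_\lambda$ is missed with probability at most $2^{-m^6}$. A set of that density in $\Omega$ has at least that density in some $\Omega_\lambda$. This proves property 2.

For property 3 we use the counting argument familiar from $\varepsilon$-nets [Haussler and Welzl, 1987]. Represent an alignment by the indicators of the events $a_j=i$ and $\phi_i=r$. This gives a vector of dimension $n=O(m^3)$, and (1) is a product with one nonnegative factor for each coordinate equal to 1.

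For any input and any $z\ge0$, the set $\{\mathbf a\in\Omega_\lambda:\text{score}(\mathbf a)>z\}$ is cut out by an open halfspace. To see this, first replace $z=0$ by a positive number below all positive scores. Then replace zero factors by a sufficiently small positive number and take logarithms.

Halfspaces have VC dimension $n+1$. By Sauer's lemma there are at most $(|\Omega|+1)^{n+1}$ such sets for each profile, and so at most $2^{m^5}$ in all. With probability at least $1-2^{m^5-m^6}$, the subspace $\mathcal B$ meets every one of them that has density at least $m^{-K}$ in its class.

The members of $\Omega_\lambda$ that beat the optimum of $\mathcal B$ form one of these halfspace sets, and that set is disjoint from $\mathcal B$. Its density is therefore below $m^{-K}$. The rank in $\Omega$ is a weighted average of the ranks in the classes $\Omega_\lambda$. ■

### 4.1 Time Complexity

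We count arithmetic operations, comparisons and draws of uniform integers. Every number compared is a product of $O(m+l)$ factors from (1), so counting bit operations adds only a polynomial factor.

Let $T(K)$ be the number of calls in a run of `Build`. Then $T(K)=1$ for $K\le K_0$, and otherwise

$$T(K)=1+2\lceil e^{cK}\rceil\,T(0.99K)\le e^{2cK}\,T(0.99K).$$

Thus $T(K)\le e^{200cK}$. Both `Build` and `Search` spend $m^{O(1)}$ time per call, charging each split to the calls it creates. There are polynomially many runs, so the total is $2^{O(K)}m^{O(1)}$.

### 4.2 Space Complexity

The description of $\mathcal B$ takes $2^{O(K)}m^{O(1)}$ space. For a single input we can build and search together, depth first, keeping only the best candidate at each level. This takes $m^{O(1)}$ space for every $K$.

### 4.3 Optimality

The reduction below uses padding, as do the lower bounds for tours in [Gutin *et al.*, 2006] and [Kühn *et al.*, 2016]. It applies to all algorithms, whether or not they search a subspace.

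**Theorem 3** *Assume rETH, and let $\varphi\ge3$ and $l=m$. No bounded-error algorithm, given an input and $K\le m^{1/250}$, finds an alignment of rank at most $m^{-K}$ in time $2^{o(K)}m^{O(1)}$. No bounded-error polynomial time algorithm achieves rank $m^{-\omega(\log m)}$.*

**Proof:** Take a graph of maximum degree 3 with $n\le m/3$ vertices. Let all words in both sentences be distinct. Reserve a target word for each vertex and a source word for each edge. Each vertex *owns* the words of its edges, together with enough private source words to make three.

A vertex word has fertility 0 or 3, each with probability $1/2$, and translates uniformly into the words it owns. Every other target word translates uniformly into all $m$ source words and has $\mathtt n(\phi|e)$ proportional to $1/\phi!$ for $\phi\le\varphi$. Let $\mathtt d$ be uniform and $\mathtt p_1=0$.

In an alignment of positive score, the fertile vertex words form an independent set $I$. The score is a fixed positive multiple of $(2m^3/9)^{|I|}$.

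Any $\mathbf a\in\Omega$ with $\phi_0=0$ becomes optimal after changing at most $r=(\varphi+3)n$ values. Empty the vertex words, fill those of a maximum independent set, and place the remaining displaced words on the other target words. There is room because $\varphi(m-n)\ge m$. Each optimal alignment arises in this way from at most $m^{2r}$ alignments.

Let $M_j$ count the members of $\Omega$ with $\phi_0=j$. At least $2m/3$ target words have fertility below $\varphi$. Counting the ways to move one null word to such a target gives $\frac{2m}3(j+1)M_{j+1}\le mM_j$. Hence $M_0\ge e^{-3/2}|\Omega|$.

The optimal alignments therefore have density greater than $m^{-3r}$. Any alignment of rank at most $m^{-3r}$ is optimal and reveals a maximum independent set.

For the first claim, take $K=3r$ and $m=K^{250}$. This solves Independent Set in time $2^{o(n)}$. For the second, fix any $\delta>0$ and take $m=\lceil2^{\delta n}\rceil$. For large $n$ the promised rank is below $m^{-3r}$, and the time is $2^{O(\delta n)}$. Both conclusions contradict rETH. ■

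## 5 Decoding

Generator subspaces serve both search problems. Under rETH, Theorem 2 has no counterpart for *Decoding* with an unrestricted vocabulary. We need one estimate.

**Lemma 6** *Let $l=m$ and let $h$ be a constant. For each of $r\le m^{2/3}$ source positions, prescribe a set of at least $\lfloor m/h\rfloor$ non-null target positions. For large $m$, the alignments that respect all the prescriptions have density at least $(3h)^{-r}$ in $\Omega$.*

**Proof:** Take any $\mathbf a\in\Omega$, and permute its source positions and its non-null target positions uniformly at random. This operation preserves the uniform distribution on $\Omega$. Expose the $r$ positions in turn. Each lands on a non-null target not yet exposed with probability at least $1/2-r\varphi/m$. That target is sent into the prescribed set with probability at least $1/h-(r+1)/m$. The product exceeds $1/(3h)$. ■

For *Decoding*, let the score of $\mathbf a$ be $\max_{\mathbf e}Pr(\mathbf f,\mathbf a|\mathbf e)Pr(\mathbf e)$.

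**Theorem 4** *Assume rETH. Consider Decoding for Model 3 with $l=m$ and a bigram language model, where the vocabulary and all tables are part of the input. No bounded-error polynomial time algorithm finds an alignment of rank $m^{-\omega(1)}$.*

**Proof:** We decide whether an $n$-vertex graph of maximum degree 3 has a vertex cover of size at most $z$. Fix a constant $h$ and put $m=h2^{\lceil n/h\rceil}$. Divide the vertices into $h$ classes of size at most $\lceil n/h\rceil$. Divide the target positions into $h$ equal intervals, one for each class. Take distinct source words and reserve one for each edge.

The target words are triples $(i,S,y)$, where $i$ is a position, $S$ is a subset of the class of its interval, and $0\le y\le z$. There are at most $m^3$ words. A bigram model can give positive probability to exactly those sentences of length $m$ in which

- the $i$th word has first component $i$,
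- $S$ is constant on each interval, and
- $y$ is the total size of the sets chosen in the intervals so far.

Let $(i,S,y)$ translate into an edge word with positive probability exactly when $S$ contains an endpoint of that edge. The null word produces no edge word. Make all other Model 3 entries positive, for fertilities up to $\varphi$.

An alignment of positive score yields a cover of size at most $z$. Conversely, fix such a cover. Every alignment in $\Omega$ that sends each edge word into the interval of a covering endpoint has positive score. By Lemma 6, these alignments have density at least $(3h)^{-3n/2}\ge m^{-O(h\log(3h))}$.

For large $n$, an alignment of rank $m^{-\omega(1)}$ thus has positive score exactly when the cover exists. The score of a given alignment is computed by dynamic programming over the target positions. The total time is $m^{O(1)}=2^{O(n/h)}$, which contradicts rETH for large $h$. ■

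## 6 Comparison with Generators

Lemma 4 of [Udupa and Maji, 2005] states that polynomially many generators miss some alignment. In fact they miss a dense set, which an input can single out.

**Theorem 5** *Let $l=m$ be large, and fix $N\le2^{\sqrt m}$ generators. There is a Model 3 input on which the optimum over all their subspaces has rank at least $(2N)^{-6}$.*

**Proof:** Take $r=\lfloor\log_2N\rfloor+1$ disjoint pairs of source positions. A generator orders these pairs in one of $2^r>N$ ways. We can therefore name them $(u_s,v_s)$ so that none of the generators puts $u_s$ before $v_s$ for every $s$.

Let all words be distinct. Set $\mathtt t(f_{u_s}|e_i)=0$ unless $1\le i\le m/2$, and $\mathtt t(f_{v_s}|e_i)=0$ unless $i>m/2$. Make all other entries positive, for fertilities up to $\varphi$.

A positive score requires $0<a_{u_s}<a_{v_s}$ for all $s$, so every member of the $N$ subspaces has score zero. By Lemma 6 with $h=2$, the alignments of positive score have density at least $6^{-2r}\ge(2N)^{-6}$. ■

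Matching the polynomial time guarantee of Theorem 2 with generators fixed in advance thus requires $m^{\Omega(\log m)}$ of them.

## 7 Conclusions

For Model 3 with constant maximum fertility and $l\le m^2$, a subspace chosen before the input is seen can guarantee rank $m^{-C\log m}$ in polynomial time. Under rETH, with maximum fertility at least 3, no algorithm improves the order of this exponent. We leave Models 4 and 5 open, since their distortion probabilities link different cells and the two sides of a split can no longer be searched independently.

## References

[Barthe *et al.*, 2011] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*, 2011. arXiv:0907.2858.

[Brown *et al.*, 1993] P. Brown, S. Della Pietra, V. Della Pietra, and R. Mercer. The mathematics of statistical machine translation: Parameter estimation. *Computational Linguistics*, 19(2):263–311, 1993.

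[Carlen *et al.*, 2006] E. Carlen, E. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13, 2006.

[Chen *et al.*, 2009] J. Chen, J. Kneis, S. Lu, D. Mölle, S. Richter, P. Rossmanith, S.-H. Sze, and F. Zhang. Randomized divide-and-conquer: Improved path, matching, and packing algorithms. *SIAM Journal on Computing*, 38(6), 2009.

[Deineko and Woeginger, 2000] V. Deineko and G. Woeginger. A study of exponential neighborhoods for the Travelling Salesman Problem and for the Quadratic Assignment Problem. *Mathematical Programming*, 87:519–542, 2000.

[Eisner and Tromble, 2006] J. Eisner and R. Tromble. Local search with very large-scale neighborhoods for optimal permutations in machine translation. In *HLT-NAACL Workshop on Computationally Hard Problems and Joint Inference in Speech and Language Processing*, 2006.

[El Gamal and van der Meulen, 1981] A. El Gamal and E. van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Transactions on Information Theory*, 27(1), 1981.

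[Glover and Punnen, 1997] F. Glover and A. Punnen. The travelling salesman problem: New solvable cases and linkages with the development of approximation algorithms. *Journal of the Operational Research Society*, 48, 1997.

[Gutin *et al.*, 2006] G. Gutin, A. Koller, and A. Yeo. Note on upper bounds for TSP domination number. *Algorithmic Operations Research*, 1(1), 2006.

[Gutin *et al.*, 2008] G. Gutin, B. Goldengorin, and J. Huang. Worst case analysis of Max-Regret, Greedy and other heuristics for Multidimensional Assignment and Traveling Salesman Problems. *Journal of Heuristics*, 14:169–181, 2008.

[Haussler and Welzl, 1987] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

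[Johnson and Szegedy, 1999] D. Johnson and M. Szegedy. What are the least tractable instances of max independent set? In *Proceedings of SODA*, 1999.

[Knight, 1999] K. Knight. Decoding complexity in word-replacement translation models. *Computational Linguistics*, 25(4), 1999.

[Kühn *et al.*, 2016] D. Kühn, D. Osthus, and V. Patel. A domination algorithm for {0,1}-instances of the travelling salesman problem. *Random Structures & Algorithms*, 48, 2016. arXiv:1401.4931.

[Schoenemann, 2010] T. Schoenemann. Computing optimal alignments for the IBM-3 translation model. In *Proceedings of CoNLL*, pages 98–106, 2010.

[Udupa and Maji, 2005] R. Udupa and H. Maji. Theory of alignment generators and applications to statistical machine translation. In *Proceedings of IJCAI*, 2005.

[Udupa and Maji, 2006] R. Udupa and H. Maji. Computational complexity of statistical machine translation. In *Proceedings of EACL*, 2006.
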